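# THE NUMBER OF RESTARTS NEEDED BY POLICY IMPROVEMENT IN COMPACT ACTION MARKOV DECISION CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Markov decision chain with $N$ states and compact action sets, policy improvement may converge to a submaximal average reward. We restart the procedure from a limit point of its policies, and ask how often this has to be done. Under an upper semicontinuity condition on the average reward and the relative values, fewer than $2^{N+1}$ runs reach the maximum. This order is exact: for even $N\ge 6$ we give a chain satisfying the condition which needs at least $2^{N-4}$ runs. Under the stronger condition that the number of minimal closed sets is continuous, fewer than $2^N$ runs suffice. Exponentially many can still be needed, even in a communicating chain.

## 1. INTRODUCTION.

When the action sets are compact, the policy improvement procedure (PIP) for the average reward criterion need not stop. In the unichain case its convergence was studied by Hordijk and Puterman [1], and again by Golubin [2], who assumed a state that is recurrent under every policy. For the multichain case, Dekker [3] gave an example in which the average rewards converge to a submaximal value. The example satisfies a standard sufficient condition for solvability of the optimality equations, continuity of the number of minimal closed sets (see [4]). Leizarowitz [5] later obtained $\varepsilon$-optimal policies for multichain models by a different algorithm.

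Dekker observed that in his example one further improvement step, applied to the limit of the policies, gives the optimal policy. This suggests a question which, as far as we know, has not been considered. If the PIP is restarted at its limit again and again, does it reach the maximum, and after how many runs? Monotonicity alone does not exclude a transfinite sequence of restarts; for transfinite value iteration in total cost models, see [6].

We first show, without further conditions, that the average rewards in a run have only finitely many possible limits (Theorem 1). Under a semicontinuity condition U, this bounds the number of runs by $2^{N+1}$, whatever the action sets (Theorem 2). The worst case under condition U is of exact order $2^N$ (Theorem 3). It remains exponential for communicating chains with a continuous number of minimal closed sets (Theorem 4).

Known exponential lower bounds for policy improvement, such as Fearnley's [7], count iterations in finite-action chains, where one run always suffices. Here every run counted in the lower bounds consists of infinitely many iterations.

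## 2. THE MODEL.

The state space $E$ has $N$ elements. The action sets $A(i)$ are compact metric spaces, on which the transition probabilities $P_{ij}(a)$ and the rewards $r_i(a)$ are continuous. A policy is an element $f$ of $F=\prod_i A(i)$. It has transition matrix $P(f)$, reward vector $r(f)$ and stationary matrix $\Pi(f)$. Its average reward $g(f)=\Pi(f)r(f)$ and relative value vector $v(f)$ form the unique solution of

$$g=P(f)g,\qquad g+v=r(f)+P(f)v,\qquad \Pi(f)v=0. \tag{1}$$

Put $g^*_i=\sup_f g_i(f)$. Inequalities between vectors are componentwise. The chain is *communicating* if every state can be reached from every other under some policy. We use two conditions.

**Condition C.** The number of minimal closed sets of $P(f)$ is continuous in $f$.

**Condition U.** Whenever $f_n\to f$, we have $\limsup g(f_n)\le g(f)$. If moreover $g(f_n)=g(f)$ for all $n$, then $\limsup v(f_n)\le v(f)$.

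The PIP improves $g$ first and $v$ second, and condition U says that passing to a limit does not undo such improvements.

Condition C makes $g$ and $v$ continuous (Schweitzer [8]), and so implies U. We recall the argument. Let $f_n\to f$, all these policies having equally many minimal closed sets. Any limit point $Q$ of $\Pi(f_n)$ satisfies $Q^2=QP(f)=P(f)Q=Q$. Then $\Pi(f)-Q$ is a projection of trace zero, so $Q=\Pi(f)$. Hence $g=\Pi r$ and $v=(I-P+\Pi)^{-1}(r-g)$ converge.

## 3. THE POLICY IMPROVEMENT PROCEDURE WITH RESTARTS.

We use the PIP of [3]. For vectors $g,v$ put

$$\delta_i(a)=\sum_jP_{ij}(a)(g_j-g_i),\qquad q_i(a)=r_i(a)+\sum_jP_{ij}(a)(v_j-v_i).$$

Let $B_i^{(-1)}(g)=\max_a\delta_i(a)$, and call the actions attaining this maximum *admissible*. Let $B_i^{(0)}(g,v)$ be the maximum of $q_i(a)-g_i$ over the admissible actions. The average optimality equations are $B^{(-1)}(g)=B^{(0)}(g,v)=0$. If $(g,v)=(g(f),v(f))$, the action $f(i)$ has $\delta_i=0$ and $q_i=g_i$.

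step 1 - initialization: take a policy $f^{(1)}$ and put $n=1$.

step 2 - evaluation: compute $g^{(n)}=g(f^{(n)})$ and $v^{(n)}=v(f^{(n)})$.

step 3 - improvement: let $f^{(n+1)}(i)$ maximize $q_i$ over the admissible actions, retaining $f^{(n)}(i)$ whenever it qualifies. Increase $n$ by one and return to step 2.

The sequence $(f^{(n)})$ is called a *run*. If the PIP stops, the run is eventually constant. A run has a limit point because $F$ is compact, so we can add

step 4 - restart: begin a new run from any limit point of the preceding run.

The following facts are standard (cf. [1] and [3, Theorem 2]).

**LEMMA 1.** *Let step 3 lead from $f$ to $h$. Write $g=g(f)$, $v=v(f)$ and $b=B^{(0)}(g,v)$.*

*(i) Let $R$ be a minimal closed set under $h$, with stationary distribution $\pi$. On $R$, the vector $g$ is constant, $B^{(-1)}(g)=0$, $b\ge0$ and $g(h)=g+\pi b$.*

*(ii) $g(h)\ge g+B^{(-1)}(g)\ge g$.*

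*(iii) If $g(h)=g$, then $v(h)-v\ge b\ge0$.*

PROOF. We have $P(h)g-g=B^{(-1)}(g)\ge0$. Multiplying by $\pi$ gives equality on $R$. Thus on $R$ the vector $g$ is constant, the old actions are admissible, and $b\ge0$. From $r(h)=g+v-P(h)v+b$ we obtain $g(h)=\Pi(h)g+\Pi(h)b$. This proves (i). It also proves (ii), since $P(h)^kg$ is nondecreasing in $k$.

If $g(h)=g$, then $B^{(-1)}(g)=0$, so $b\ge0$ everywhere. By (i), $b=0$ on the recurrent states of $h$. There the old actions are retained, and therefore $\Pi(h)v=0$. Now $w=v(h)-v$ satisfies $w=b+P(h)w$ and $\Pi(h)w=0$. Hence $w\ge\Pi(h)w=0$, and then $w\ge b$. □

By (ii), the vectors $g^{(n)}$ increase to a vector $\bar g$, the *value* of the run. We say that the procedure *needs $k$ runs* if the $k$-th run is the first with value $g^*$.

## 4. CONVERGENCE AFTER FINITELY MANY RESTARTS.

For nonempty $S\subseteq E$, let $\gamma(S)$ be the supremum, over all policies, of the average rewards of minimal closed sets contained in $S$. If there are none, put $\gamma(S)=-\infty$. For a vector $x$ define

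$$\mathcal S(x)=\{S\ne\emptyset \mid x_i\ge\gamma(S)\text{ for all }i\in S\}.$$

Call $x$ *excessive* if $P(f)x\le x$ for all $f$. An excessive vector is constant on every minimal closed set of every policy.

**THEOREM 1.** *The value $\bar g$ of any run is the least excessive vector $x$ with $\mathcal S(x)\supseteq\mathcal S(\bar g)$. In particular, only finitely many vectors are values of runs, and an increasing sequence of distinct values has at most $2^N-1$ terms.*

PROOF. Lemma 1(ii) gives $g^{(n+1)}\ge P(f)g^{(n)}$ for all $f$, so $\bar g$ is excessive.

Let $R$ be a minimal closed set under $f^{(n+1)}$ for infinitely many $n$, with stationary distribution $\pi^{(n)}$. Along a subsequence of these $n$ we have $f^{(n+1)}\to h$ and $\pi^{(n)}\to\pi$. On $R$ the vector $\bar g$ equals a constant $c$. Let $S\subseteq R$ be the support of $\pi$. We claim that

$$\gamma(S)=c. \tag{2}$$

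We have $\pi P(h)=\pi$ and $\pi r(h)=c$. Thus $c$ is a convex combination of average rewards of minimal closed sets of $h$ inside $S$, and $\gamma(S)\ge c$.

Next put $b^{(n)}=B^{(0)}(g^{(n)},v^{(n)})$. By Lemma 1(i), $b^{(n)}\ge0$ on $R$ and $\pi^{(n)}b^{(n)}\to0$ along the subsequence. Hence $b^{(n)}\to0$ on $S$. Let $D\subseteq S$ be a minimal closed set of some policy $f$, with stationary distribution $\mu$. On $R$ the vector $g^{(n)}$ is constant and $B^{(-1)}(g^{(n)})=0$, so the actions of $f$ in $D$ are admissible. Therefore

$$r(f)+P(f)v^{(n)}-v^{(n)}\le g^{(n)}+b^{(n)}\quad\text{on }D.$$

Multiplication by $\mu$ removes the possibly unbounded vectors $v^{(n)}$, and in the limit $\mu r(f)\le c$. This proves (2). In particular, $S\in\mathcal S(\bar g)$.

Now let $x$ be excessive with $\mathcal S(x)\supseteq\mathcal S(\bar g)$. By (2), $x\ge c$ on $S$, and hence on $R$, where $x$ is constant. For large $n$, every minimal closed set of $f^{(n)}$ occurs infinitely often in the run. So $x\ge\bar g\ge g^{(n)}$ on the recurrent states of $f^{(n)}$, and

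$$g^{(n)}=\Pi(f^{(n)})g^{(n)}\le\Pi(f^{(n)})x\le x.$$

Thus $\bar g\le x$.

It follows that $\bar g$ is determined by the nonempty family $\mathcal S(\bar g)$. Along an increasing sequence of distinct values this family grows strictly, and $E$ has $2^N-1$ nonempty subsets. □

**THEOREM 2.** *Under condition U the procedure needs fewer than $2^{N+1}$ runs, and under condition C fewer than $2^N$. This holds for all choices of initial policy, maximizing actions and limit points. Under either condition, once a run has value $g^*$ its limit points are average optimal, and in the next run $(g^{(n)},v^{(n)})$ converges to a solution of the average optimality equations.*

PROOF. Call a run *flat* if all its policies, and one of its limit points $f$, have the same average reward $g$. In a flat run $B^{(-1)}(g)=0$ and the admissible actions do not depend on $n$. By Lemma 1(iii) and condition U, the vectors $v^{(n)}$ increase to some $v\le v(f)$, and

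$$0\le B^{(0)}(g,v^{(n)})\le v^{(n+1)}-v^{(n)}\to0.$$

Hence $(g,v)$ solves the optimality equations. Since $g$ is excessive, any policy $h$ uses admissible actions in its recurrent states. Consequently $g(h)\le\Pi(h)g\le g$, and so $g=g^*$.

Let $\bar g_k$ be the value of the $k$-th run and $f_k$ its chosen limit point. Condition U gives $\bar g_k\le g(f_k)\le\bar g_{k+1}$. If $\bar g_k=\bar g_{k+2}$, then run $k+1$ is flat. Thus every value other than $g^*$ occurs at most twice. By Theorem 1 the sequence is eventually equal to $g^*$, and it contains at most $2^N-2$ other values. So at most $2^{N+1}-3$ runs are needed.

Under condition C we have $g(f_k)=\bar g_k$ for all $k$. Then $\bar g_k=\bar g_{k+1}$ already makes run $k+1$ flat, and at most $2^N-1$ runs are needed.

Finally, if $\bar g_k=g^*$, then $g(f_k)=g^*$ and run $k+1$ is flat. □

## 5. THE NUMBER OF RUNS IN THE SEMICONTINUOUS CASE.

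The preceding proof charges each increase of the value to a subset of $E$. We now show that a fixed fraction of all subsets can be used in this way. The basic device comes from [3]: a state which improves through $B^{(-1)}$ at every iteration never selects the action that would create a better closed set. Our task is to make this happen anew after every restart.

In both of our examples, any probability left unspecified is that of remaining in the current state. A move to a set means a move to a uniformly chosen element of it.

**THEOREM 3.** *For every even $N\ge6$ there are a chain with $N$ states satisfying condition U and an initial policy for which the procedure needs at least $2^{N-4}$ runs. The action sets are finite unions of points and intervals. In these runs the maximizing actions are unique and the policies converge.*

PROOF. Put $M=N-3$ and $K=2^{M-1}$. We need nonempty subsets $S_1,\dots,S_K$ of $\{1,\dots,M\}$ such that

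$$S_k\cap S_{k+1}=\emptyset,\qquad S_j\not\subseteq S_k\quad\text{for }j>k. \tag{3}$$

The Kneser graph has the $l$-subsets of $\{1,\dots,M\}$ as vertices, disjoint sets being adjacent. Merino, Mütze and Namrata [9] proved that for $1\le l<M/2$ it has a Hamilton cycle, unless it is the Petersen graph, which has a Hamilton path. By symmetry a Hamilton path can start at any vertex. Concatenate such paths for $l=1,\dots,(M-1)/2$, starting each at a set disjoint from the end of the preceding path. This gives $K-1$ sets. Appending the complement of the last one yields (3).

Let $\theta=100K^2$ and $\alpha_j=\theta^{4K-j}$ for $0\le j\le K$. Put $\eta=\theta^{1-6K}$ and, for $1\le j\le K$,

$$\varepsilon_j=\frac1{2\alpha_{j-1}},\qquad p_j=\tfrac15+2\eta\alpha_j,\qquad \lambda_j=\tfrac15+(j+2)\theta^{-2K}.$$

These numbers satisfy

$$\varepsilon_j<\tfrac15<p_j<\lambda_1<\dots<\lambda_K<\tfrac14,\qquad (1-\tfrac1M)\lambda_K<\tfrac15, \tag{4}$$

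$$\eta\alpha_j^2>10K,\qquad 10(K+\eta\alpha_1^2)<\alpha_K,\qquad 10(\lambda_K-\tfrac15)\alpha_1<\alpha_K. \tag{5}$$

The states are the *pool* $\{1,\dots,M\}$, two *hubs* $H_0,H_1$, and an absorbing state $Z$ with reward $z=-\alpha_0$. Indices of hubs and of home actions are read modulo 2. The actions are as follows, where $0\le t\le1$ and $1\le j\le K$.

| state | action | reward | transitions |
|---|---|---|---|
| pool state $i$ | home$(e)$, $e=0,1$ | $0$ | to $H_e$ with probability $\frac15$ |
| pool state $i$ | entry$(j)$, $j<K$ | $-\eta\alpha_j^2$ | with probability $p_j$, to $H_{j+1}$ if $i\in S_{j+1}$ and to $H_j$ if not |
| pool state $i$ | leak$(j,t)$ | $-\lambda_j\alpha_j$ | to $S_j$ with probability $\lambda_j(1+2t)$, to $Z$ with probability $\lambda_jt^2$ |
| $H_e$ | stage$(j)$, $j\equiv e \bmod 2$ | $j$ | to $S_j$ with probability $\varepsilon_j$ |
| $H_e$ | leak$(t)$ | $0$ | to $H_{e+1}$ with probability $\frac15(1+2t)$, to $Z$ with probability $\frac15t^2$ |

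All rewards in the table exceed $z$.

Let $f_k(t)$ be the policy which takes stage$(k)$ in $H_k$, home$(k)$ in $S_k$, leak$(k,t)$ in the rest of the pool, and leak$(t)$ in $H_{k+1}$. Under this policy $R_k=S_k\cup\{H_k\}$ is a minimal closed set with average reward

$$c_k=\frac{k}{1+5\varepsilon_k}\in(k-1,k).$$

We start from $f_1(1)$ and show that the $k$-th run converges to $f_k(0)$. First we describe an iteration within a run, secondly the effect of a restart, and finally we verify condition U.

**First**, say that a policy is of *type $k$* if it has the following properties.

- It takes stage$(k)$ in $H_k$.
- It takes home$(k)$ throughout $S_k$, or entry$(k-1)$ throughout $S_k$.
- Its average reward $c$ on $R_k$ exceeds $\max(0,k-2)$.
- The states outside $R_k\cup\{Z\}$ have a common average reward $c'\in(z,c)$.

We claim that step 3 turns such a policy into $f_k(t)$, where

$$t=\min\Big(1,\frac{c-c'}{c'-z}\Big). \tag{6}$$

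Put $d=c-c'$ and $\Phi(s)=(1+2s)d-s^2(c'-z)$. The number (6) is the unique maximizer of $\Phi$ on $[0,1]$, and $\Phi(t)>d$.

In a pool state outside $S_k$, the action leak$(j,s)$ has $\delta\le\lambda_j\varphi_j\Phi(s)$, where $\varphi_j=|S_j\cap S_k|/|S_j|$. Equality holds for $j=k$. By (3) and (4), $\lambda_j\varphi_j<\lambda_k$ for $j\ne k$. Home and entry actions have $\delta<\lambda_kd$. So leak$(k,t)$ is the only admissible action. In $H_{k+1}$, leak$(s)$ has $\delta=\Phi(s)/5$ and stage actions have $\delta<d/5$, so only leak$(t)$ is admissible.

In $R_k$ the admissible actions are those that remain in $R_k$. The vector $v$ is constant on $S_k$. Let $w=v_{H_k}-v_i$ for $i\in S_k$. By (1),

$$c=r+pw=k-\varepsilon_kw,$$

where $r\le0$ and $p\ge\frac15$ are the reward and the moving probability used in $S_k$. Hence $w>0$ and $c<K$, and by (5),

$$w\le5(K+\eta\alpha_1^2)<\tfrac12\alpha_K.$$

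In $H_k$, any admissible alternative is stage$(j)$ with $j\le k-2$, and it has $q<j<c$. In $S_k$, home$(k)$ has $q=w/5$. An admissible entry$(j)$ has $q=w/5+\eta\alpha_j(2w-\alpha_j)<w/5$, and an admissible leak action has $q<0$. This proves the claim.

For $t>0$ the policy $f_k(t)$ is itself of type $k$, with

$$c'=\frac{(1+2t)c_k+t^2z}{(1+t)^2}.$$

By (6), step 3 replaces $t$ by $t^2/(1+2t)$. Therefore a run which reaches a policy of type $k$ never stops and converges to $f_k(0)$. Its value is $c_k$ outside $Z$.

**Secondly**, we restart from $f_k(0)$ with $k<K$. Outside $Z$ the average reward is $c_k$, and the admissible actions are those that avoid $Z$. After addition of a constant, the relative values are $0$ on $S_k\cup\{H_{k+1}\}$, $5c_k$ in $H_k$, and $-x$ on the rest of the pool. Here

$$x=\alpha_k+c_k/\lambda_k\in(\alpha_k,2\alpha_k).$$

In either hub, stage$(j)$ with $j<k$ has $q\le j<c_k$. For $j\ge k+2$, (3) gives

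$$q\le K-\varepsilon_jx/M\le K-\theta/(2M)<0.$$

In $H_k$, leak$(0)$ has $q=-c_k$. In $H_{k+1}$, stage$(k+1)$ has $q=k+1-\varepsilon_{k+1}x>k>c_k$. Thus $H_k$ retains its action, and $H_{k+1}$ selects stage$(k+1)$ with $B^{(0)}>0$.

In $S_k$, all admissible actions other than home$(k)$ have $q\le0$, by (5). These states retain their action.

In the other pool states we compare the numbers $q-x/5$. For home actions they are at most $K$. For leak$(j,0)$ they are at most $\lambda_j(x-\alpha_j)-x/5$, which is negative by (5). For entry$(j)$ they lie between

$$\eta\alpha_j(2x-\alpha_j)\quad\text{and}\quad\eta\alpha_j(2x-\alpha_j)+5K.$$

The term $\eta\alpha_j(2x-\alpha_j)$ exceeds $\eta\alpha_k^2$ for $j=k$, is negative for $j<k$, and is less than $\frac12\eta\alpha_k^2$ for $j>k$. By (5), all these states select entry$(k)$.

Since $S_{k+1}$ is disjoint from $S_k$, the new policy has $R_{k+1}$ as a minimal closed set. Its average reward exceeds $c_k$ by Lemma 1(i). All other states except $Z$ are absorbed in $R_k$ and have average reward $c_k$. So the new policy is of type $k+1$.

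By induction, the $k$-th run has value $c_k$ outside $Z$ for $k=1,\dots,K$. These values increase strictly, so at least $K=2^{N-4}$ runs are needed.

**Finally**, let $h_n\to h$ be any convergent sequence of policies. To verify U we may assume that the $h_n$ differ from $h$ only in the parameters $t$ and have a common transition graph. This is the graph of $h$, possibly with extra arcs into $Z$. Every minimal closed set of $h_n$ is therefore one of $h$. Conversely, a minimal closed set of $h$ either remains closed under $h_n$ or is absorbed in $Z$. In the latter case its average reward under $h_n$ is $z$, strictly less than under $h$.

If all these sets remain closed, then $g$ and $v$ converge, as in Section 2. Otherwise $g(h_n)\ne g(h)$, and only the first part of U has to be checked. Any limit point $y$ of $g(h_n)$ satisfies $y=P(h)y$, and $y\le g(h)$ on the recurrent states of $h$. Hence $y=\Pi(h)y\le g(h)$. □

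For odd $N\ge7$ we add an isolated absorbing state and obtain $2^{N-5}$ runs. The worst case under condition U is thus of exact order $2^N$.

## 6. THE NUMBER OF RUNS IN THE CONTINUOUS CASE.

The preceding example violates condition C, because its arcs into $Z$ vanish in the limit. In the next one no arc vanishes. Instead, two closed sets overtake each other at every iteration, which keeps the states between them occupied with $B^{(-1)}$.

**THEOREM 4.** *For every even $N\ge10$ there are a communicating chain with $N$ states satisfying condition C and an initial policy for which the procedure needs at least $2^{(N-6)/2}-1$ runs, however the maximizing actions and limit points are chosen. Only two states have infinitely many actions.*

PROOF. Put $M=(N-6)/2$ and $K=2^M-1$. List the nonempty subsets of $\{1,\dots,M\}$ as $S_1,\dots,S_K$ in order of nondecreasing size. Then $S_j\not\subseteq S_k$ for $j>k$, and $S_K$ is the whole set. We take $\theta$ sufficiently large in terms of $K$, put $L=4\theta^K$, and then take $W$ sufficiently large in terms of $K$ and $\theta$.

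The chain has two *sides*, $e=0,1$. Each has a pool $\{1,\dots,M\}$, a hub $H$, a delay state $Y$ and a gate $G$. On side $e$ put $d_0=\frac1{16}$, $d_\infty=0$ and, for $1\le m<\infty$,

$$d_m=\begin{cases}2^{-(m+2)^2-1}&\text{if }m\equiv e \bmod 2,\\ 2^{-(m+2)^2}&\text{otherwise.}\end{cases}$$

For $1\le j\le K$ and $m$ in the compact set $\{0,1,\dots,\infty\}$, put

$$T_{jm}=\theta^{K+1-j}(1+2^{-m}),\qquad \tau_j=2(K+1-j)/L.$$

The actions are as follows. Only *out* leaves its side.

| state | action | reward | transitions |
|---|---|---|---|
| $Y$ | (one action) | $0$ | to $H$ with probability $1/L$ |
| $G$ | in | $0$ | to $H$ with probability $1/L$ |
| $G$ | out | $-W$ | to the other hub with probability 1 |
| pool state $i$ | $j$ | $-j^2$ | to $H$ with probability $\frac12-\tau_j$; with probability $\tau_j$, to $Y$ if $i\in S_j$ and to $G$ if not |
| pool state $i$ | rush | $-W$ | to $H$ with probability 1 |
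| $H$ | $(j,m)$ | $T_{jm}(j-d_m)+j^2$ | to $S_j$ with probability $\frac12$, to $Y$ with probability $(T_{jm}+2j-2K-4)/L$ |

The transition graph is locally constant on $F$, so condition C holds. The chain is communicating because $M\ge2$.

**First**, we determine the choices in step 3. Consider a side whose hub has average reward $x$. In all cases below, $0\le x\le K$. Subtract a constant from $v$ so that $v_H=0$. Then $v_Y=-Lx$, and also $v_G=-Lx$ if the gate takes *in*.

Suppose that the state $Y$ or $G$ to which action $j$ leads from $i$ has relative value $-Lx$. Then

$$q_i(j)=x+\tfrac12\big(u_j(x)-v_i\big),\qquad u_j(x)=2\big[x^2-(2K+3)x-(x-j)^2\big]. \tag{7}$$

In particular $v_i=u_j(x)$ if $i$ uses this action and has average reward $x$. If $|x-k|<\frac12$, then $u_j(x)$ has its unique maximum at $j=k$.

The action *rush* has $q_i=-W-v_i$. Whenever we compare it with (7), $v_i+W$ will be bounded below independently of $W$. For large $W$, *rush* then loses to every action satisfying (7).

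If $\bar v_j$ is the mean of $v$ over $S_j$, the hub has

$$q_H(j,m)-x=T_{jm}(j-d_m-x)+\tfrac12\big(\bar v_j-u_j(x)\big). \tag{8}$$

Put $\psi_m(y)=(1+2^{-m})(y-d_m)$. As a function of $m$, $\psi_m(1)$ has a unique, positive maximum at $m=0$. For finite $n$, $\psi_m(d_n)$ has a unique, positive maximum at $m=n+1$. Indeed, $\psi_m(d_n)\le0$ for $m\le n$, while $d_{n+1}\le2^{-n-3}d_n$ gives

$$\psi_{n+1}(d_n)\ge(1+2^{-n-1})(1-2^{-n-3})d_n>(1+2^{-n-2})d_n\ge\psi_m(d_n)\qquad(m\ge n+2).$$

We obtain two rules for the hub.

*Rule A. Suppose the gate takes in, no pool state rushes, and $x=k-y$. Then the hub selects $(k,0)$ if $y=1$, selects $(k,1)$ if $|y-d_0|\le1/\theta$, and selects $(k,n+1)$ if $y=d_n$ with $n=1$ or $2$.*

Here all hub actions are admissible, and the last term in (8) is at most $K^2$ in absolute value. Divide (8) by $\theta^{K+1-k}$. For $j=k$ the result is $\psi_m(y)+O(1/\theta)$. For $j\ne k$ it is at most $O(1/\theta)$. The constants depend only on $K$, so the rule holds for large $\theta$.

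*Rule B. Suppose the hub uses $(k,n)$ with $1\le n\le\infty$, and $S_k$ uses action $k$. Suppose that the other pool states all have average reward below $x$, or all have average reward $x$ and $v_i\le-W/L$. Then the hub selects $(k,n+1)$, where $\infty+1=\infty$.*

By (8), $x=k-d_n$. An action $(j,m)$ with $S_j\not\subseteq S_k$ is inadmissible in the first case. In the second case it makes (8) negative, for large $W$. If $S_j\subsetneq S_k$, then $j<k$ and (8) is at most $-\theta/2+K^2<0$. For $j=k$, (8) equals $\theta^{K+1-k}\psi_m(d_n)$. This proves the rule for finite $n$. For $n=\infty$ it follows from $\psi_m(0)<0=\psi_\infty(0)$ for finite $m$.

**Secondly**, we follow a run. Fix $k$ and let $S_k$ use action $k$ on both sides. We distinguish three modes of a side.

| mode | gate | pool outside $S_k$ |
|---|---|---|
| I | in | action $k$ |
| II | out | action $k$ |
| III | in | rush |

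Suppose both hubs use $(k,n)$ with $1\le n<\infty$. On each side, $\{H,Y\}\cup S_k$ is a minimal closed set with average reward $k-d_n$. Side $n \bmod 2$ has the larger one. We say that it *leads* and that the other side *trails*. In each of the following four cases the states of $S_k$ retain action $k$, by (7).

- A leading side in mode I stays in mode I, since *out* is inadmissible and (7) applies throughout the pool.
- A trailing side in mode I passes to mode II, since *out* has $\delta>0$ and (7) applies throughout the pool.
- A trailing side in mode III passes to mode II for the same reasons. Its rushing states have $v_i=-W-x$.
- A leading side in mode II passes to mode III. Its gate and its pool states outside $S_k$ have average reward below $x$. At the gate, *in* has $\delta>0$. In those pool states *rush* has $\delta=x-g_i>0$, and every other action has at most half of this.

In the first two cases, Rule A makes the hub select $(k,n+1)$ provided $n\le2$. In the last two, Rule B does so for every $n$.

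Start with $n=1$ and both sides in mode I, and call this policy $h_k$. The lead changes at every iteration. The modes of the leading and the trailing side are therefore

$$(\mathrm I,\mathrm I),\ (\mathrm{II},\mathrm I),\ (\mathrm{II},\mathrm{III}),\ (\mathrm{II},\mathrm{III}),\ \dots$$

Mode I occurs only for $n\le2$, as required. So a run through $h_k$ has value $k$ in every state. At either of its two limit points both hubs use $(k,\infty)$, one side is in mode II and the other is in mode III.

**Finally**, we restart from such a limit point with $k<K$, and show that three iterations lead to $h_{k+1}$.

In each of the three evaluations the two minimal closed sets are identical copies. By (1), the average reward $x$ is then the same in all states, and the two hubs have equal relative values. A gate using *in* finds $q(\text{out})=Lx-W<x$. A gate using *out* finds $q(\text{in})=(W+x)/L>x$. So both gates select *in* each time.

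In the first iteration $x=k$. On the side in mode II we have $v_G=-W-k<v_Y$, and

$$v_i=-2\big[k^2+k+\tau_k(W+k)\big]\le-W/L\qquad(i\notin S_k).$$

Rule B applies on both sides, and the hubs retain $(k,\infty)$. Numbered actions through $G$ are at most as good as (7) indicates, so the states of $S_k$ retain action $k$. No state selects *rush*, since action $K$ leads through $Y$ from every pool state and satisfies (7).

In the second iteration we still have $x=k$. All pool states select action $k$, and by Rule A both hubs select $(k+1,0)$.

In the third iteration write $x=k+1-y$. Equation (8) for the current hub action reads

$$T_{k+1,0}(y-d_0)+2y-1=0,$$

so $0<y-d_0<1/\theta$. All pool states select action $k+1$, and by Rule A both hubs select $(k+1,1)$. This is the policy $h_{k+1}$.

Starting from $h_1$, the $k$-th run thus has value $k$ for $k=1,\dots,K$. At least $K$ runs are needed. □

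We remark that under condition C the worst case lies between $2^{(N-6)/2}-1$ and $2^N-1$ for even $N\ge10$, and we have not determined its exact exponential rate. All our bounds are in terms of the number of states. The examples use exponentially many families of actions and numbers of very different sizes, so they give no exponential bound in terms of the length of their description.
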